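# The Exact Order of Overfitting in Hidden Markov Models: A $k^3\log\log n$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how much log-likelihood a $k$-state hidden Markov model (HMM) can gain over the HMM that generated the data. On an alphabet of size $p$, the gain is almost surely at most $Ck^2(k+p)\log\log n$, for all large sample sizes $n$ and all $k$ simultaneously. The fitted chain is unrestricted. The same bound holds for compact exponential families of emissions, including Gaussian and Poisson laws. An explicit construction shows that the bound is sharp in $n$, in $k$, and in the alphabet size. As a consequence, the minimal penalty for selecting the number of states has order $k^3\log\log n$, with no prior bound on that number. The upper bound rests on a structural fact: the competitive models split into a few classes, and on each class the likelihood is close to a polynomial of degree $(\log n)^{O(k)}$.

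## 1 Introduction

The number of states of an HMM is usually chosen by maximizing a penalized likelihood. The penalty must exceed the likelihood that superfluous states gain by fitting noise, and anything beyond that delays the detection of real states. The basic quantity is therefore the size of this gain.

The gain is well understood in two extreme cases. For fully observed Markov chains, Csiszár and Shields [1] proved that BIC is consistent and asked for the minimal penalty, and van Handel [2] obtained the $\log\log n$ scale. Gassiat and van Handel [3] obtained the same scale for independent location mixtures. Both [2] and [3] name HMMs as the unresolved case.

**From Coding Bounds to the True Scale.** For HMMs, universal coding bounds the gain by $O(k(k+p)\log n)$ [4, 5, 6]. This leads to consistent penalties of order $k^3\log n$ [7], with analogues for Gaussian and Poisson emissions [8]. A recent preprint announces consistency of BIC for general HMMs [9], again a statement at the $\log n$ scale. In the other direction, Gassiat and Keribin [10] showed that the gain diverges already for two states against one. The obstacle is that a superfluous state may persist on any time scale, so fitted models have no uniform rate of forgetting.

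**We show that the true scale is $k^3\log\log n$.** It exceeds the number of parameters times $\log\log n$ by a factor of order $k$, which counts the time scales that a $k$-state chain can nest.

> **Summary of Contributions**
>
> - **Upper Bound (Theorem 1).** The gain is eventually at most $Ck^2(k+p)\log\log n$, uniformly in $k$, with $C$ absolute.
> - **Sharpness (Theorem 2).** This order is attained on independent data.
> - **Minimal Penalty (Corollary 1).** Penalties of order $k^3\log\log n$ suffice, and at this scale the cubic growth in $k$ is necessary.

## 2 Background and Motivation

**Hidden Markov Models.** A $k$-state model $\theta$ consists of a law for the initial state $S_0$, an arbitrary stochastic matrix $A$, and emission densities $e_1,\dots,e_k\in\mathcal E$. Given the hidden chain, the observations $X_t$ are independent with densities $e_{S_t}$. The class $\mathcal E$ is one of the following.

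- **(E1)** All distributions on an alphabet of size $p\ge2$.
- **(E2)** Densities $e^{\langle w,\tau(x)\rangle}$, with $w$ in a compact subset of $\mathbb R^p$, under each of which $\|\tau(X)\|$ has a finite exponential moment. One coordinate of $\tau$ is constant and carries the normalization.

Positive laws in (E1) also have this exponential form, with $\tau$ an indicator vector. Put $d=k(k+p)$.

**The Gain.** The true law $P_*$ is an HMM with a stationary irreducible chain on $k_0$ states, and no model with fewer states represents it. Writing $P(\cdot)$ also for densities, define
$$\Delta_n(k)=\log\sup_{\theta\text{ with }k\text{ states}}\frac{P_\theta(X_1^n)}{P_*(X_1^n)}.$$

**A Finite Grid.** Round each probability vector $\pi$ on $a$ points to $(\lfloor an^2\pi_j\rfloor+1)/(an^2)$ and renormalize. In (E2), round $w$ to an $n^{-3}$-net of its parameter set. Record a rounded model as $u=(\log A_{ij},w_j)\in\mathbb R^d$. For large $n$ and every $k$, the grid $\mathcal U$ has at most $(kn)^{4d}$ points.

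For a nonempty interval $I=(s,t]\subseteq(0,n]$, set
$$M_u(x)_{ij}=A_{ij}e_j(x),\qquad G_u(I)=M_u(X_{s+1})\cdots M_u(X_t).$$
Let $N_1^u(I)$ be the sum of the entries of $G_u(I)$. Call $x$ *regular* if $\|\tau(x)\|\le\log^2n$. On regular data, the rounding $u$ of $\theta$ satisfies
$$P_\theta(X_I)\le2N_1^u(I).\tag{1}$$
The ratio $L_m(u)=N_1^u((0,m])/(kP_*(X_1^m))$, with $L_0=1$, is a nonnegative supermartingale under $P_*$.

**Motivation.** Naming a grid point costs about $d\log n$ nats, which is the classical coding bound. We will replace the grid by a codebook whose index costs only $O(kd\log\log n)$ nats.

## 3 Theoretical Foundation: Overfitting via Short Codebooks

Let $n$ be a large power of two and let $k\le\log n$. Here "large" depends only on $P_*$ and $\mathcal E$. Put
$$\Lambda=\lceil\log n\rceil^{20},\qquad B=\Lambda^2.$$

We measure memory by how long several hidden paths can stay apart. For $r\le k$, let $N_r^u(I)$ be the total weight of the ordered $r$-tuples of hidden paths over $I$ that never meet. This is the sum of the entries of a product of matrices $M_u^{\otimes r}$, restricted to tuples of distinct states.

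On regular data, the entries of $M_u$ lie between $e^{-\sqrt\Lambda}$ and $e^{\sqrt\Lambda}$. Changing the endpoints of paths therefore shows that every entry of this product is within a factor $e^\Lambda$ of $N_r^u(I)$. In particular, for adjacent intervals,
$$|\log N_r^u(I\cup I')-\log N_r^u(I)-\log N_r^u(I')|\le\Lambda.$$

Let $u^\circ$ be the rounded true model, and define
$$D_1^u=\log N_1^{u^\circ}-\log N_1^u,\qquad D_r^u=r\log N_1^u-\log N_r^u\ge0\quad(r\ge2).$$
Each $D_r^u$ is additive up to an error $B$, and has modulus at most $B$ on single steps.

**Lemma 1 (Deterministic Time Scales).** *There are nonrandom integers $T_r(u)\in[1,n]$ and an event $\mathcal G_n$ of probability at least $1-1/n$ on which the following holds. The observations $X_1,\dots,X_n$ are regular, and for all $k\le\log n$ and all $u,r,I$,*
$$N_1^u(I)\le\tfrac12e^BP_*(X_I),\qquad \frac{|I|}{\Lambda^3T_r(u)}-2\le\frac{D_r^u(I)}B\le\Lambda^3\Big(1+\frac{|I|}{T_r(u)}\Big).\tag{2}$$

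*Proof.*

(i) **Typical data.** Regularity follows from the exponential moment. The first inequality follows from Markov's inequality and $|\mathcal U|\le e^\Lambda$. With (1), it gives $D_1^u\ge-B$.

(ii) **The scale.** Fix $u,r$. Compute $D=D_r^u$ after replacing irregular observations by a fixed regular one. Call an interval *bad* if $D>4B$ on it. Let $\pi_0$ be the least stationary probability of the true chain. Let $T$ be the largest $t\le n$ for which $(0,t]$ contains a bad interval with probability at most $\pi_0/2$. Single steps are not bad, so $T\ge1$.

(iii) **Upper bound.** From any true hidden state, the next $T$ steps contain a bad interval with probability at most $1/2$. Cut a window of length at most $T$ each time the current piece becomes bad. Except with probability $2^{-2\Lambda^2}$, there are at most $2\Lambda^2$ pieces, each with $D\le6B$. Adding over pieces and windows gives the upper bound.

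(iv) **Lower bound.** If $T=n$, use $D\ge-B$. Otherwise, from some hidden state, $T+1$ steps contain a bad interval with probability above $\pi_0/2$. By irreducibility, from every hidden state, $T+k_0$ steps do so with probability at least a positive constant. Thus a window of length $\Lambda^3T$ contains a bad interval except with probability $e^{-\Lambda^2}$. If $I$ contains $j$ disjoint bad intervals, then
$$D(I)\ge4jB-(j+1)B-2jB=(j-1)B.$$
A union bound over $k,u,r$ and windows finishes the proof. ∎

Call $u$ *competitive* if $T_1(u)\ge n/\Lambda^4$. By (2), every other $u$ has $L_m(u)\le1$ on $\mathcal G_n$ for $n/2<m\le n$.

Sort the competitive points into at most $\Lambda^k$ nonrandom *classes*, according to the powers of two $t_r$ with $t_r\le T_r(u)<2t_r$ for $2\le r\le k$. For a class $S$, put
$$\ell_k=1,\qquad\ell_r=\min(n,8\Lambda^3t_{r+1})\quad(1\le r<k),\qquad\ell_0=n.$$
On $\mathcal G_n$, every $u\in S$ satisfies the following.

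- **(P1)** $|\log(N_1^u(I)/P_*(X_I))|\le\Lambda^{10}$ for all $I$.
- **(P2)** $N_{r+1}^u(I)\le e^{-B}N_1^u(I)^{r+1}$ if $1\le r<k$ and $|I|=\ell_r<n$.
- **(P3)** $N_r^u(I)\ge e^{-\Lambda^{10}}N_1^u(I)^r$ if $1\le r\le k$ and $|I|\le\ell_{r-1}$.

So between the lengths $\ell_r$ and $\ell_{r-1}$, $r$ paths can stay apart but $r+1$ cannot. The next result shows that crossing this range is cheap, however long the range is.

**Proposition 1 (One Scale Costs a Polylogarithmic Factor).** *There are absolute constants $c_*\ge21$ and $C_*$ with the following property. Fix data in $\mathcal G_n$, a class $S$, an index $1\le r\le k$, and an integer $b\in[\Lambda^{c_*}/2,\Lambda^{c_*}]$. Suppose that for $|I|\le\ell_r$, each function $u\mapsto\log G_u(I)_{ij}$ is within $e^{-b}$ on $S$ of a polynomial of degree at most $q$, where $q\ge1$. Then the same holds for $|I|\le\ell_{r-1}$, with degree $\Lambda^{C_*}q$ and error $\exp(\Lambda^{c_*-1}-b)$.*

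(The proof is in Appendices A and B.)

### 3.1 From Low Degree to a Short Codebook: The Upper Bound

**Theorem 1 (Uniform Overfitting Bound).** *There is an absolute constant $C$ such that, $P_*$-almost surely, for all sufficiently large $n$,*
$$\Delta_n(k)\le C\,k^2(k+p)\log\log n\qquad\text{for every }k\ge1.$$

*Proof.* Let $n$ be a power of two, and consider sample sizes $m\in(n/2,n]$.

(i) **Low degree.** Let $k\le\log n$ and fix a class $S$. For $|I|=1$, the function $\log G_u(I)_{ij}$ is linear in $u$. Apply Proposition 1 for $r=k,\dots,1$, starting from $b=\Lambda^{c_*}$. On $\mathcal G_n$, every $\log G_u(I)_{ij}$ is then within $\exp(-\Lambda^{c_*}/2)$ of a polynomial of degree $\Lambda^{C_*k}$.

By (P1), $L_m(u)$ is a sum of $k^2$ exponentials whose exponents have modulus at most $\Lambda^{11}$. Truncate the exponential series at degree $\Lambda^{12}$. Then $L_m$ is within $e^{-2\Lambda}$ on $S$ of a polynomial of degree $q=\Lambda^{C_*k+12}$. Its coefficients depend on the data, but $S$ and $q$ do not.

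(ii) **Interpolation.** Polynomials of degree at most $q$, restricted to $S$, form a space of dimension $N\le\min\{(q+1)^d,e^\Lambda\}$. Choose Fekete points $v_1,\dots,v_N\in S$, that is, points maximizing the modulus of the evaluation determinant. By Cramer's rule, their Lagrange polynomials have modulus at most one on $S$. Hence every polynomial $P$ in the space satisfies $\max_S|P|\le\sum_i|P(v_i)|$. It follows that
$$\max_SL_m\le1+\sum_iL_m(v_i).$$

(iii) **The codebook.** Let $\mathcal V$ collect these points over all classes. For $k>\log n$, take $\mathcal V=\mathcal U$, so that $\log|\mathcal V|\le8kd$. In both cases $\mathcal V$ is nonrandom and $\log|\mathcal V|=O(kd\log\log n)$. On $\mathcal G_n$, (1) gives
$$e^{\Delta_m(k)}\le2k\Big(1+\sum_{v\in\mathcal V}L_m(v)\Big).$$

(iv) **Maximal inequality.** By Ville's inequality for nonnegative supermartingales, the sum ever exceeds $|\mathcal V|k^2\log^2n$ with probability at most $1/(k^2\log^2n)$. This is summable over $k$ and over powers of two $n$. So is $P_*(\mathcal G_n^c)$ over $n$, and Borel–Cantelli applies. ∎

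**Interpretation.** Each of the $k$ time scales multiplies the degree by a power of $\log n$. The effective description of each of the $d$ parameters therefore takes $O(k\log\log n)$ nats.

### 3.2 Matching Lower Bound via Nested Excursions

We now show that this accounting is exact. One additional state can magnify the distances within a whole family of models by a power of $\log n$.

**Theorem 2 (Sharpness).** *Let $X_t$ be i.i.d. with law $\mu\in\mathcal E$. Suppose another law in $\mathcal E$ has a density $f\in L^4(\mu)$ relative to $\mu$. There is an absolute $c>0$ such that, for every fixed $k\ge8$,*
$$P_*\big(\Delta_n(k)\ge c\,k^3\log\log n\big)\to1.$$
*In case (E1), if $\mu$ has full support, $k^3$ may be replaced by $k^2(k+p)$.*

*Proof.* Put $J=\lfloor(k-2)/3\rfloor$ and $\delta=(\log n)^{-1/4}$. Write $o^*$ for a quantity that is $O(\delta^a)$ for every $a$, uniformly over the models below. Implicit constants in this proof may depend on $k$, $\mu$ and $f$.

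(i) **Positivity.** We use only emissions with density $1+\langle\beta,\phi\rangle$ relative to $\mu$. Here $\phi$ is a vector of orthonormal mean-zero functions, and $\beta\ge0$ coordinatewise. Likelihood ratios are then nonnegative combinations of orthonormal monomials $\prod_{t\in U}\phi_{a_t}(X_t)$.

Write $F\preceq F'$ if each coefficient of $F$ lies between zero and that of $F'$. In that case
$$\mathbb E(F'-F)^2\le\mathbb EF'^2-\mathbb EF^2.\tag{3}$$
The second moment of a likelihood ratio equals
$$\mathbb E\prod_t\big(1+\langle\beta_{S_t},\beta_{S'_t}\rangle\big),\tag{4}$$
where $S,S'$ are independent copies of the hidden chain. Every factor is at least one.

(ii) **A family of many directions.** A level-0 model has a *root* state that emits $\mu$. From the root, with probability $\varepsilon$, it runs a short random *script* of emissions and returns. We use one of two families of scripts, indexed by $z$.

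*First family.* Take $\phi=(f-1)/\|f-1\|_2$. With probability $z_{ij}$, where $1\le i\le J$ and $2\le j\le J+1$, the script emits $f$ at the times $U_{ij}=\{1,\dots,i\}\cup\{i+j\}$ and $\mu$ in between. This takes $2J+1$ states: a line that counts up to $i$, and a jump to a line that counts down from $j$. The index $z$ ranges over a simplex of dimension $D=J^2-1$.

*Second family, in case (E1).* Take $p-1$ functions $\phi$. Use one script of length $J$ with $\beta_t=(\beta_0,z_{t,2},\dots,z_{t,p-1})$, where $\beta_0>0$ is small and $z_{t,a}\in[0,\beta_0]$. Here $D=J(p-2)$. We use this family when its dimension is larger.

Let $1+g_{z,s}$ be the likelihood ratio of the random script placed just after time $s$. Form a vector $h_z$ by summing the coefficients of $g_{z,0}$ over each translation class of monomials. Then
$$\sum_{s\in\mathbb Z}\mathbb E\,g_{z,0}\,g_{z',s}=\langle h_z,h_{z'}\rangle\ge0.$$

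In both families, $z$ is a Lipschitz function of $h_z/\|h_z\|$. In the first, $z\mapsto h_z$ is linear and injective, since a translate of $U_{ij}$ lies in $U_{i'j'}$ only if $i'>i$ or $(i',j')=(i,j)$. In the second, $h_z$ has the coordinates $\beta_0^J$ and $\beta_0^{J-1}z_{t,a}$. We can therefore choose $M\asymp\delta^{-D(J-1)/2}$ indices whose vectors have pairwise cosines $\varrho_0(z,z')\le1-\delta^{J-1}$.

(iii) **Invariants.** Put $\sigma=\frac15\log M$ and
$$v_j=Q^{-4(j+1)}\Big(\frac{1+\delta}\delta\Big)^j,$$
where $Q$ is chosen so that $nv_J=\sigma$. Thus $Q=n^{1/(4J+4)+o(1)}$.

At level $j$ we tile time by blocks of length $W_j$, with $v_jW_j=o^*$. We construct a mean-zero function $\xi_z\ge-1$ of one block, and let $\Pi_z(I)$ be the product of $1+\xi_z$ over the blocks inside $I$. We maintain three properties.

- **(A)** $\Pi_z((s,t])\preceq$ the likelihood ratio on $(s,t]$ of model $z$ started at its root at time $s$.
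- **(B)** $\mathbb E\xi_z\xi_{z'}=v_jW_j(\varrho_j(z,z')+o^*)$, where $0\le\varrho_j\le1$ and $\varrho_j(z,z)=1$. Also $\mathbb E\xi_z^4=o^*v_jW_j$.
- **(C)** If one copy starts at the root and the other anywhere, then (4) over $T$ steps is at most $(1+o^*)e^{(1+o^*)v_jT}$, for all $T$.

By (B), Hölder's inequality and independence of blocks, for at most four indices and $v_j|I|=O(\delta^{-2})$,
$$\mathbb E\prod_i\Pi_{z_i}(I)=\exp\Big(v_j|I|\sum_{i<i'}\varrho_j(z_i,z_{i'})+o^*\Big).\tag{5}$$

At level 0 take $\varepsilon=Q^{-2}/\|h_z\|$, $W_0=\lceil Q\rceil$, and
$$\xi_z=(1-(2J+1)\varepsilon)\,\varepsilon\sum_sg_{z,s}.$$
The sum is over placements for which every script avoids the first and last times of the block. Property (B) follows from the definition of $h_z$ and $\|\xi_z\|_4=O(1/Q)$. Property (A) follows by the argument in (iv), since the chain is away from its root at a given time with probability at most $(2J+1)\varepsilon$.

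For (C), cut time into cycles at the moments when both copies are at the root. A cycle has $i$ scripts with probability $O(\varepsilon)^i$, and then its product is at most $O(1)^i$. The product is one if $i\le1$. The mean product of a cycle is thus $1+\varepsilon^2\|h_z\|^2+O(\varepsilon^3)$. At most $T$ cycles are needed, and an initial partial cycle contributes $1+O(\varepsilon)$.

(iv) **Adding one state.** Put
$$\gamma=(1+\delta)v_j/2,\qquad\varepsilon=\gamma Q^{-2},\qquad W_{j+1}=\lceil Q/\gamma\rceil,$$
so that $v_{j+1}=2\varepsilon^2/(\gamma\delta)$. Add a new root that emits $\mu$. With probability $\varepsilon$ it moves as the old root would, and otherwise it stays. Every old state moves to the new root with probability $\gamma$, and otherwise follows its old row. An *excursion* is a maximal run of old states. Define
$$\xi'_z=(1-Q^{-2})\sum_I\varepsilon\gamma(1-\gamma)^{|I|-1}\big(\Pi_z(I)-1\big).$$
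The sum is over intervals of length at most $\delta^{-2}/\gamma$ that lie in the block and avoid its first and last times. The weights sum to $O(1/Q)$, so $\xi'_z\ge-1$.

*Property (A).* From the new root, the chain is at the new root at any given later time with probability at least $1-\varepsilon/\gamma=1-Q^{-2}$. Hence prescribed intervals in distinct blocks are all excursions with probability at least the product of their weights. Fix a monomial, and in each block that it touches choose an interval covering its variables there. Different choices are disjoint events. Summing over them and using (A) at level $j$ gives (A).

*Property (B).* Disjoint intervals contribute no covariance. Apart from the factor $(1-Q^{-2})^2$, the pairs of intervals whose intersection begins at a given time have total weight $\varepsilon^2(2-\gamma)/\gamma$. Under these weights, the length $t$ of the intersection is geometric with parameter $2\gamma-\gamma^2$. The overhangs are independent of $t$ and have geometric tails of rate $\gamma$. For $\varrho\in[0,1]$,
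$$\mathbb Ee^{\varrho v_jt}-1=\frac{\varrho}{1+\delta-\varrho}+o^*.\tag{6}$$
The length restriction changes this by $e^{-\Omega(1/\delta)}$. The block boundaries affect a fraction $O(\delta^{-2}/Q)$ of starting times. By (5), the covariance formula in (B) therefore holds with
$$\varrho_{j+1}=\frac{\delta\varrho_j}{1+\delta-\varrho_j},\qquad\text{that is,}\qquad\frac1{\varrho_{j+1}}-1=\frac{1+\delta}\delta\Big(\frac1{\varrho_j}-1\Big).\tag{7}$$
Minkowski's inequality and (5) give $\mathbb E\xi'^4_z\le Q^{-4}e^{O(\delta^{-2})}$, while $v_{j+1}W_{j+1}\asymp Q^{-3}/\delta$. This proves (B).

*Property (C).* Treat each period in which both copies are in old states, with its entry and exit, as a single step. This can only increase the product over $T$ steps. When such a period begins, one copy is starting from the old root. By (C) at level $j$ and the calculation in (6), its conditional mean product is at most $y=1+(1+o^*)/\delta$.

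Assign the value $1$ when both copies are at the new root, and $1+a$ when exactly one is. Starting from the second situation, the mean of the one-step product times the next value is at most
$$(1+a)+\varepsilon(y-1)(1+a)-\gamma(1-\varepsilon)a.$$
This is at most $1+a$ for a suitable $a=(1+o^*)\varepsilon/(\gamma\delta)=o^*$. Starting from the first situation, it is at most
$$1+2\varepsilon a+\varepsilon^2y(1+a)=1+(1+o^*)v_{j+1}.$$
Iteration gives (C).

(v) **Second moment.** Level $J$ uses at most $3J+2\le k$ states. By (7), $\varrho_J(z,z')\le\delta$ for $z\ne z'$. Write $\Pi_z=\Pi_z((0,n])$. By (5),
$$\mathbb E\Pi_z=1,\quad\mathbb E\Pi_z^2=e^{\sigma+o^*},\quad\mathbb E\Pi_z^4=e^{6\sigma+o^*},\quad\mathbb E\Pi_z^2\Pi_{z'}^2=e^{2\sigma+o(1)}\quad(z\ne z').$$
Since $e^{4\sigma}=o(M)$, Chebyshev's inequality gives $\sum_z\Pi_z^2\ge Me^\sigma/2$ with probability tending to one. Markov's inequality likewise gives $\sum_z\Pi_z\le Me^{\sigma/2}$. Hence $\max_z\Pi_z\ge e^{\sigma/2}/2$.

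By (A), (C) and (3), the likelihood ratio of model $z$ is within $o^*$ of $\Pi_z$ in $L^2$. Since $Mo^*\to0$, all $M$ differences are at most one with probability tending to one. Therefore
$$\Delta_n(k)\ge\frac\sigma2-2=\frac{D(J-1)}{80}\log\log n-O(1).\qquad∎$$

### 3.3 Order Selection with Minimal Penalties

Let $\hat k_n$ maximize the log-likelihood minus $\mathrm{pen}(n,k)$ over all $k\ge1$. Put $g(k)=k^2(k+p)$.

**Corollary 1 (Minimal Penalty).**

*(a) Let $\mathrm{pen}(n,k)=\lambda_ng(k)\log\log n$, where $\lambda_n\log\log n=o(n)$. If $\liminf\lambda_n>C(k_0+1)$, then $\hat k_n\to k_0$ almost surely. In particular, any such sequence with $\lambda_n\to\infty$ works for every $P_*$. So does the fixed penalty $2Ck\,g(k)\log\log n$.*

*(b) Let $\mathrm{pen}(n,k)=a(k)\log\log n$, where $a\ge0$ and $\liminf_ka(k)/k^3<c$. For every source in Theorem 2, $P_*(\hat k_n=k_0)\to0$.*

(The proof is in Appendix C.)

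**Implication.** The $\log n$ in the cubic penalty of [7] can be replaced by any sublinear function that grows faster than $\log\log n$. The Hannan–Quinn rule [11], which charges a constant times $\log\log n$ per parameter, is too light when $k$ is unrestricted.

## 4 Discussion and Conclusion

The overfitting of an HMM is governed by the product of two counts: its parameters and its possible time scales. Proposition 1 shows that one scale multiplies the effective degree by at most a power of $\log n$. Equation (7) shows that one state can produce a magnification of that size. Together they give the order $k^2(k+p)\log\log n$.

**Limitations and Future Work.** The constants $c$ and $C$ are far apart. The lower bound concerns independent sources and fixed $k$, and other sources may be overfitted less. The sufficient constant in front of the cubic penalty depends on the source through $k_0$, as the corresponding constant for mixtures depends on the source in [3]. Case (E2) requires compactness, which excludes Gaussian variances tending to zero.

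## Appendix A: A Calculus of Polynomial Approximations

Fix $S,q,b$ as in Proposition 1, and recall that $|S|\le e^\Lambda$. Call $F$ *tame on $S'\subseteq S$* if some real polynomial $P$ in $u$ satisfies
$$\deg P\le b^{O(1)}q,\qquad|P|\le\exp(b^{O(1)})\text{ on }S,\qquad|P-F|\le\exp(\Lambda^{O(1)}-b)\text{ on }S'.$$

The exponents are absolute, uniform over the functions considered, and independent of $c_*$. They grow when a rule below is applied. Appendix B nests these rules a bounded number of times, so $c_*$ can be fixed afterwards to exceed every exponent of $\Lambda$ by one. Sums of $b^{O(1)}$ tame functions are clearly tame, as is $F-F(v)$ for tame $F$ and $v\in S'$.

**Lemma 2 (Analytic Composition).** *Let $\Psi$ be holomorphic with $|\Psi|\le n$ on a polydisc $\|z\|_\infty\le\eta_0$, where $\eta_0\ge1/\Lambda$. Suppose $\Psi$ is real and $n$-Lipschitz in $\|\cdot\|_\infty$ at real points. If the functions $f_e$ are tame on $S'$ and $|f_e|\le\eta_0/4$ there, then $\Psi((f_e)_e)$ is tame on $S'$.*

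*Proof.* The homogeneous Taylor term of degree $j$ has modulus at most $n(\|z\|_\infty/\eta_0)^j$ for every $z$. Truncate at degree $2b$ and substitute the approximants of the $f_e$. These have modulus at most $\eta_0/2$ on $S'$, so the truncation error is at most $n4^{-b}$. The same estimate on Taylor terms gives the bound on $S$. ∎

The lemma applies to $\Psi(z)=\log\sum_e\pi_ee^{z_e}$ with $\eta_0=1/2$, for a probability vector $\pi$ of any length.

The next lemma turns local approximations into a global one. It is what keeps the dependence on $k$ cubic. The proof adapts random isolation [12], as used to construct probabilistic polynomials for the OR function [13, 14].

**Lemma 3 (Gluing).** *Let $(f_e)$ be at most $e^\Lambda$ tame functions on $S'$, each with oscillation at most $b^{O(1)}$ there. Let $\rho\ge b^{-O(1)}$. If $F$ is tame on every ball*
$$\{u\in S':\max_e|f_e(u)-f_e(v)|\le\rho\},\qquad v\in S',$$
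*then $F$ is tame on $S'$.*

*Proof.*

(i) **Isolation.** Consider at most $e^\Lambda$ real functions $t_e$ on $S'$ and thresholds $r_0<\dots<r_L$, with $L=2\Lambda$. Say that a set $E$ of indices and a level $j<L$ *isolate* $u$ if one index in $E$ has $t_e(u)\le r_j$ and all the others have $t_e(u)>r_{j+1}$.

Suppose $\min_et_e(u)\le r_0$, and put $n_j=\#\{e:t_e(u)\le r_j\}$. Some $j$ has $n_{j+1}\le2n_j$. Sampling indices independently at a rate $2^{-l}\in(1/(4n_{j+1}),1/(2n_{j+1})]$ isolates $u$ with probability at least $1/16$. With $j<L$ and $1\le l\le L+1$ chosen uniformly, the probability is $\Omega(\Lambda^{-2})$. By a union bound, some list of $\Lambda^4$ pairs $(E_i,j_i)$ isolates every such $u$.

(ii) **A polynomial test.** Let $\zeta>0$, and write $\approx$ for equality up to $\zeta\exp(\Lambda^{O(1)})$. Suppose we have polynomials $\beta_{e,j}$, bounded by $\exp(\Lambda^{O(1)})$ on $S'$, with $\beta_{e,j}\approx1$ where $t_e\le r_j$ and $\beta_{e,j}\approx0$ where $t_e>r_{j+1}$. Put
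$$Q_i=\sum_{e\in E_i}\beta_{e,j_i},\qquad\Pi=\prod_i(1-Q_i).$$
On $S'$ we have $|\Pi|\le\exp(\Lambda^{O(1)})$. Moreover, $\Pi\approx0$ where $\min_et_e\le r_0$, and $\Pi\approx1$ where $\min_et_e>r_L$.

(iii) **Balls.** Let $P_e$ approximate $f_e$, and put $\operatorname{dist}(u,v)=\max_e|P_e(u)-P_e(v)|$. Fix $v$ and radii $r<r'$ with $r'-r\ge b^{-O(1)}$. Apply (ii) to $t_e=-|P_e-P_e(v)|$, with equally spaced thresholds from $-r'$ to $-(r+r')/2$.

For $\beta_{e,j}$, take a Bernstein polynomial of the appropriate step function, in the variable $P_e-P_e(v)$. It has values in $[0,1]$ on $S'$. By Hoeffding's inequality, degree $b^{O(1)}\log(1/\zeta)$ suffices. We obtain a polynomial that is $\approx1$ within distance $r$ of $v$ and $\approx0$ beyond distance $r'$.

(iv) **Partition of unity.** Apply (ii) again, now with indices $v\in S'$, functions $t_v=\operatorname{dist}(\cdot,v)$, equally spaced thresholds from $0$ to $\rho/2$, and the polynomials from (iii). Since $t_u(u)=0$, we have $\Pi\approx0$ throughout $S'$. Expand each leading factor $Q_i$ in
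$$1-\Pi=\sum_iQ_i\prod_{i'<i}(1-Q_{i'})$$
and collect terms by $v$. This gives polynomials $\chi_v$, bounded by $\exp(\Lambda^{O(1)})$ on $S'$, with $\sum_v\chi_v\approx1$ and $\chi_v\approx0$ beyond distance $\rho/2$ from $v$.

(v) **Assembly.** Let $P^v$ approximate $F$ on the ball around $v$, and put $P=\sum_v\chi_vP^v$. A point within distance $\rho/2$ of $v$ lies in that ball, so the near terms contribute error $\exp(\Lambda^{O(1)}-b)$. Choose $\zeta=\exp(-b^{O(1)})$ small enough to offset the global bound on the $P^v$. The remaining errors are then at most $e^{-b}$.

The degree is $b^{O(1)}q$. For the bound on $S$, note that a polynomial of degree $D$ bounded by one on $[-1,1]$ has modulus at most $(2|y|)^D$ for $|y|\ge1$. ∎

The last tool is a quantitative form of analyticity under a positivity condition; compare [15].

**Lemma 4 (Analytic Logarithm).** *Let $S_0,\dots,S_h$ be a finite, possibly inhomogeneous Markov chain. Suppose each transition matrix has a column with all entries at least $\omega$. Then $\mathbb E\exp\sum_tz_t(S_{t-1},S_t)$ has a holomorphic logarithm of modulus at most $h$ on $\|z\|_\infty\le\eta_0=\omega^2/15$. At real points this logarithm is real and $h$-Lipschitz.*

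*Proof.* We show inductively that the tilted forward vector, normalized to sum to one, is within $\omega/2$ in $\ell_1$ of the untilted law. A transition contracts the difference by $1-\omega$. Tilting adds a vector of norm at most $3\eta_0$, so the next normalizer is within $3\eta_0$ of one. The new distance is at most
$$\frac{(1-\omega)\omega/2+6\eta_0}{1-3\eta_0}\le\frac\omega2.$$
Sum the principal logarithms of the normalizers. The real Lipschitz bound is immediate from the expectation. ∎

## Appendix B: Proof of Proposition 1

We split the posterior chain into $r$ weakly communicating lanes. This is a finite-time relative of Blackwell's decomposition of inhomogeneous chains [16]. The induction on $r$ resembles Simon's factorization forests [17].

Assume $\ell_r<\ell_{r-1}$, as otherwise there is nothing to prove. Call intervals of length at most $\ell_r$ *short*. Put
$$R=\Lambda^{11},\qquad K=b^2,\qquad\eta=b^{-3},\qquad\kappa=\frac1{2k^2},\qquad\alpha=\frac{\kappa^2}{4k}.$$

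Fix $I$ with $\ell_r<|I|\le\ell_{r-1}$. We must show that $\log G_u(I)_{ij}$ is tame on $S$. The log-entries for short intervals are tame, and by (P1) their oscillation is at most $R$. By Lemma 3, it suffices to work on the ball $S_1$ where all of them are within $\eta$ of their values at a fixed $v\in S$.

### B.1 The Posterior Chain and Its Centers

Cut $I$ into blocks $I_1,\dots,I_h$ of length $\ell_r$ and a short remainder. Time now counts blocks. Put
$$g_t=G_v(I_{t+1})\cdots G_v(I_h)\mathbf 1,\qquad W_t^u(i,j)=G_u(I_t)_{ij}\,g_t(j)/g_{t-1}(i).$$
The matrices $W_t^v$ are stochastic, and "probability" refers to this chain unless stated otherwise. The *weight* of a path is its product of entries $W_t^u$, for a given $u\in S_1$. Over $m$ steps, weight and probability differ by a factor of at most $e^{\eta m}$.

Write $W^u_{s,t}=W^u_{s+1}\cdots W^u_t$ for $s<t$. The ratio $g_t(j)/g_s(i)$ is within a factor $e^\Lambda$ of $1/N_1^v(I_{s+1}\cup\dots\cup I_t)$. Thus (P1) gives
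$$e^{-R}\le W^u_{s,t}(i,j)\le e^R.\tag{8}$$
For any two $r$-tuples of distinct states at times $s<t$, (P1) and (P3) give
$$\text{total weight of nonmeeting $r$-tuples of paths joining them}\ \ge\ e^{-R}.\tag{9}$$

For each block there are a set $Y_t$ of $r$ *centers* and a map $\varphi_t:[k]\to Y_t$ with
$$W_t^v(i,\varphi_t(i))\ge\kappa\quad\text{for all }i.\tag{10}$$
To see this, refine the chain to the original time steps inside $I_t$. Start a walker at every state, and let the walkers move independently until they meet and coalesce. By (P2), more than $r$ survive with probability at most $e^{k\Lambda-B}\le1/4$; for $r=k$ this probability is zero. Some walker ends at a state that it reaches with probability below $\kappa$ with probability at most $k^2\kappa=1/2$. An outcome avoiding both events defines $\varphi_t$. Enlarge its image to size $r$ if necessary.

### B.2 Calm Pieces and Lanes

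Call $[a,a']$ *calm* if no state at time $a'$ is reached with probability at least $\alpha$ from two different centers in $Y_a$. Start at $a=1$, find the first $t$ for which $[a,t]$ is not calm, and restart at $a=t+1$.

In each completed window $[a-1,t]$, $r$ independent walkers meet with probability at least $\kappa^2\alpha^2\ge1/\Lambda$. Indeed, either $\varphi_a$ sends two of them to the same center, or it sends two of them to the centers that violate calmness. By (9) with $u=v$, there are at most $R\Lambda$ completed windows. Hence $G_u(I)$ is a product of at most $\Lambda^{13}$ factors, each belonging to a short interval or to a calm piece.

Fix a calm piece with $a<a'$, and list $Y_a$ as $y_1(a),\dots,y_r(a)$. Let $E_c$ be the set of states at time $a'$ reached from $y_c(a)$ with probability at least $\alpha$. These sets are disjoint. Let $H_c(t,i)$ be the probability of ending outside $E_c$ from state $i$ at time $t$. Then $H_c(a,y_c(a))\le k\alpha=\kappa^2/4$.

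At each later time the chain is at a center with probability at least $\kappa$. So some center $y_c(t)$ has $H_c(t,y_c(t))\le\kappa/4$. These centers are distinct for distinct $c$, and they exhaust $Y_t$. Define *lane $c$* to be $\varphi_{t+1}^{-1}(y_c(t+1))$ at times $t<a'$, and $\{y_c(a')\}$ at time $a'$.

In any other lane, $H_c\ge\kappa/2$. Thus $y_c(t)$ lies in lane $c$. Since $H_c$ is a nonnegative martingale along the chain, a path from $y_c(s)$ stays in lane $c$ through time $a'-1$ with probability at least $1/2$.

Let $Z_c(s,t)$ be the total weight of paths from $y_c(s)$ to $y_c(t)$ within lane $c$, with $Z_c(s,s)=1$. By (10),
$$\tfrac\kappa2e^{-\eta(t-s)}\le Z_c(s,t)\le e^{\eta(t-s)}.\tag{11}$$
For $s\le t\le t'$ we also have
$$Z_c(s,t)Z_c(t,t')\le Z_c(s,t')\le\Lambda\,Z_c(s,t)Z_c(t,t').\tag{12}$$
The left inequality is concatenation. For the right one, consider paths whose consecutive center visits around $t$ are $s_1<t<s_2$, and put $m=s_2-s_1$. Their weight is at most
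$$Z_c(s,s_1)(1-\kappa)^{m-1}e^{\eta m}Z_c(s_2,t')\le4\kappa^{-2}(1-\kappa)^{m-1}e^{2\eta m}Z_c(s,t)Z_c(t,t').$$
There are fewer than $m$ such pairs for each $m$, so the factors sum to $O(\kappa^{-4})\le\Lambda-1$.

Cut any path at its visits to centers. A portion between consecutive visits is a *switch* if it does not stay in its starting lane. From $y_c(a)$, the different possible first switches are disjoint events. By (11) at $u=v$, the probabilities of all switches in the piece, each taken from its own starting center, sum to at most $2r/\kappa$.

### B.3 Every Lane Keeps Its Weight

**Lemma 5.** *For all $u\in S_1$ and all $c,s,t$, we have $|\log Z_c(s,t)|\le\Lambda^{13}$.*

*Proof.* The upper bound follows from (8). For the lower bound, apply (9) to families of paths joining $y_c(a)$ to $y_c(a')$, for $c=1,\dots,r$.

(i) **Discarding long defects.** Discard a family if a path avoids centers at $K$ consecutive times, or if two paths share a lane for $K$ steps. Two walkers in one lane meet at the next step with probability at least $\kappa^2$. Using (8) before and after the defect, the discarded weight is at most
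$$2nr^2(ke^R)^{2r}(1-\kappa^2)^Ke^{r\eta K}\le e^{-R}/2.$$

(ii) **Fixing the switches.** Fix the $j$ switches of a remaining family, together with the paths to which they belong. The rest of the family consists of lane segments. Let $n_c(t)$ count the segments in lane $c$ that cover step $t$, and put $\Phi_c(t)=\log Z_c(a,t)$. By (12), the total weight of the segments is at most
$$\prod_cZ_c(a,a')\cdot\exp\sum_{c,t}(n_c(t)-1)\big(\Phi_c(t)-\Phi_c(t-1)\big).$$

Extend $n_c$ by one outside the piece. Each switch causes two unit jumps. Decomposing by level sets, the functions $n_c-1$ are therefore made of at most $j$ signed interval indicators in total.

Between consecutive endpoints of switches, either all $n_c$ equal one, or a switch is in progress, or two paths share a lane. The last two cases last at most $K$ steps. Since $\sum_c|n_c-1|\le2r$, the indicators have total length at most $6rjK$.

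By (11) and (12), $\Phi_c$ changes by at most $\eta m+\log\Lambda$ over $m$ steps. The exponential above is thus at most $(e\Lambda)^j$.

(iii) **Summing over switches.** It follows that
$$\frac{e^{-R}}2\le\prod_cZ_c(a,a')\sum_j\frac1{j!}\Big(e\Lambda\cdot r\cdot\frac{2r}\kappa e^{\eta K}\Big)^j\le e^{\Lambda^2}\prod_cZ_c(a,a').$$
Each factor is at most $e^R$, so each is at least $e^{-\Lambda^{12}}$. Finally, (8) and (12) give $Z_c(a,a')\le\Lambda^2e^{2R}Z_c(s,t)$. ∎

### B.4 Paths Make Few Switches

Call a path across the piece *simple* if it has at most $K$ switches and each of the following has length at most $K$: every switch, the part before its first center visit, and the part after its last. A path with no center visit counts entirely as an initial part.

**Lemma 6.** *For $u\in S_1$, simple paths carry all but a fraction $e^{-2b}$ of each entry $W^u_{a,a'}(i,j)$.*

*Proof.* Paths from $i$ that avoid centers at $K$ consecutive times have weight at most $n(ke^R)^2(1-\kappa)^Ke^{\eta K}$.

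Let $\Gamma_c(t)$ be the total weight of paths from $y_c(t)$ to time $a'$. Let $\beta_c(t)$ be the fraction of that weight carried by paths that begin with a switch or never revisit a center. Thus $\beta_c(a')=\Gamma_c(a')=1$. Decomposing at the first such center gives
$$\Gamma_c(t)=\sum_{t'\ge t}Z_c(t,t')\beta_c(t')\Gamma_c(t').$$

Put $V(t)=\sum_{t'\ge t}Z_c(a,t')\beta_c(t')\Gamma_c(t')$. By (12), $V(t)\le\Lambda Z_c(a,t)\Gamma_c(t)$, and hence
$$V(t+1)\le\big(1-\beta_c(t)/\Lambda\big)V(t).$$
We have $V(a)\le ke^R$, and $V(a')\ge e^{-\Lambda^{13}}$ by Lemma 5. Therefore $\sum_c\sum_{t<a'}\beta_c(t)\le\Lambda^{15}$.

The normalized weights of paths from $i$ define a Markov chain that begins a switch at $y_c(t)$ with conditional probability at most $\beta_c(t)$. Switches do not overlap. A union bound over their starting points shows that $K$ switches occur with probability at most $\Lambda^{15K}/K!\le e^{-K}$. Such paths have weight at most $ke^{R-K}$.

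The two exceptional weights sum to at most $e^{-R-2b}$. Now use (8). ∎

### B.5 Assembling the Approximation

Condition the reference chain to run from $y_c(s)$ to $y_c(t)$ within lane $c$. By (10) and (11), each conditioned transition reaches the next center with probability at least $\kappa^2/2$.

The ratio of $Z_c(s,t)$ at $u$ to its value at $v$ is an expectation of the kind in Lemma 4, for this conditioned chain. Its tilts are the differences
$$\log G_u(I_{t'})_{ij}-\log G_v(I_{t'})_{ij}.$$
They are tame and bounded by $\eta$. By Lemmas 4 and 2, every $\log Z_c(s,t)$ is tame on $S_1$.

By Lemma 5, we may apply Lemma 3 on $S_1$ to these functions together with the log-entries for short intervals. It now suffices to work on a ball $S_2\subseteq S_1$ on which all of them are within $b^{-6}$ of their values at a point $v'$.

Expand the factorization of $G_u(I)_{ij}$ from Section B.2. In each calm piece keep only the simple paths, and sum over their lane segments. By Lemma 6, this changes the logarithm by at most $e^{-b}$.

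What remains is a positive combination of products, with coefficients independent of $u$. Each product has at most $\Lambda^{13}(K+3)^2\le b^5$ factors. Each factor is a matrix entry for a short interval or a lane weight $Z_c(s,t)$.

The logarithm of each product, minus its value at $v'$, is therefore tame on $S_2$ and bounded by $1/8$. Lemma 2, applied to $\log\sum_e\pi_ee^{z_e}$, shows that $\log G_u(I)_{ij}$ is tame on $S_2$. The two applications of Lemma 3 make it tame on $S_1$ and then on $S$. This proves Proposition 1. ∎

## Appendix C: Proof of Corollary 1

(i) **Underestimation.** This part is classical [4, 7], and we include an argument that covers both emission classes. Fix $k<k_0$. The $k$-state models, including their initial laws, form a compact set. Probabilities of cylinder events are continuous on it by Scheffé's lemma. Hence there are $\varepsilon>0$ and finitely many events $E_j$, depending on $s$ consecutive observations, such that
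$$\max_j|P_\theta(E_j)-P_*(E_j)|\ge3\varepsilon\quad\text{for every }\theta.$$

Under $P_\theta$, let $\hat\theta$ be $\theta$ with its initial law replaced by the empirical law of the hidden states. Apply Azuma's inequality along each residue class modulo $s$. The empirical frequency of every $E_j$ is then within $\varepsilon$ of $P_{\hat\theta}(E_j)$, except with probability $e^{-\gamma n}$. This holds for large $n$, with $\gamma>0$ independent of $\theta$.

Let $\mathcal T_n$ be the event that all these frequencies are within $\varepsilon$ of their values under $P_*$. Then $P_\theta(\mathcal T_n)\le e^{-\gamma n}$ for every $\theta$, so
$$P_*\big(\mathcal T_n,\ \max_{u\in\mathcal U}L_n(u)\ge e^{-\gamma n/2}\big)\le|\mathcal U|e^{-\gamma n/2}.$$
The ergodic theorem, Borel–Cantelli and (1) give $\Delta_n(k)\le-\gamma n/3$ eventually. Since $\Delta_n(k_0)\ge0$, a penalty that is $o(n)$ for each $k$ eventually excludes every $k<k_0$.

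(ii) **Overestimation.** For $k>k_0$,
$$g(k)-g(k_0)\ge\frac{g(k)}{k_0+1},\qquad kg(k)-k_0g(k_0)\ge g(k).$$
By Theorem 1, each penalty in (a) eventually excludes all $k>k_0$ at once.

(iii) **Necessity.** In (b) we have $k_0=1$, and Theorem 1 gives $\Delta_n(1)\le C(1+p)\log\log n$ eventually. Choose $k\ge8$ with $a(k)+C(1+p)<ck^3$. By Theorem 2, this $k$ has a larger penalized likelihood than the true order with probability tending to one. ∎
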